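\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\def\mbA{{\mathbb A}}
\def\mbC{{\mathbb C}}
\def\mbR{{\mathbb R}}
\def\mG{{\mathcal G}}
\def\mN{{\mathcal N}}
\def\mP{{\mathcal P}}
\def\mS{{\mathcal S}}
\def\mU{{\mathcal U}}
\def\mZ{{\mathcal Z}}

\title{Topology Identification under Arbitrarily Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether the topology of a network of linearly interacting agents can be recovered from time-series when nothing is known about how the exogenous noise is correlated, across agents or across time. Every spectrum is compatible with every topology, and existing guarantees therefore restrict the correlation. It is shown that no such restriction is needed when the dynamics are not tuned to the noise. For every directed graph, every set of static couplings, and every positive definite rational noise spectrum, a single procedure returns the directed graph from the power spectral density matrix, for almost every choice of the agents' own dynamics of given orders. The transfer functions and the correlation graph are also recovered, unless some agent has all of its ancestors as parents. If instead the links have generic dynamics and every agent has a parent, the whole model is recovered without knowledge of any order. Impossibility results show that the conditions on the graph, on the orders, and on the regularity of the noise cannot be dropped. For generic agent dynamics, an algorithm that is polynomial for bounded in-degree and a consistent finite data estimator are provided.
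\end{abstract}

\section{Introduction}

Power grids, thermal systems, neural circuits and markets are often modeled as networks of dynamical agents. Experiments on them are costly or impossible, so their interaction structure has to be learned from passively recorded time-series. The excitation then comes from the environment. Weather, demand and news act on many agents at once, and they have dynamics of their own.

When the noise sources are mutually uncorrelated, Wiener filtering yields the moral graph \cite{MS}. In physical flow networks the phase of the filter removes the spurious edges \cite{Talukdar}, and finite sample guarantees are available \cite{Doddi}. Directed structure has been studied through spectral factorization \cite{Hayden}.

For correlated noise, the available results rely on structure in the correlation or on side information. The identifiability conditions of \cite{Weerts} use a prescribed pattern of excitations and disturbances. In \cite{Santos}, hidden nodes are allowed, but the noise is white in time and its correlations are nearly homogeneous. In \cite{Reiter}, confounded effects are identified in a given acyclic graph. The starting point of this article is the work of Veedu and Salapaka \cite{VS}, who pose the problem with both the network and the correlation graph unknown. They replace correlations by latent nodes and split the imaginary part of the inverse power spectral density matrix (IPSDM) into a sparse and a low-rank part. This gives the undirected topology when the network is sparse, the latent nodes are few and incoherent, and the links entering a node have a common phase.

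The separation of system dynamics from noise dynamics is also an old question in econometrics, where it is treated through common factors \cite{Sargan} or through exclusion restrictions known in advance \cite{Hatanaka}. The closest result to the first theorem below is that of Geiger et al.\ \cite[Theorem 3]{Geiger}. For a first order autoregression on $n$ nodes with a hidden autoregressive input, they show that the covariances determine the transition matrix up to $\binom{2n}{n}$ possibilities. Such finite lists come from the classical description of the divisors of a matrix polynomial by its eigenpairs \cite{GLR}. The same description is used here. What has to be shown is that the true graph can be read from the list.

In this article the noise spectrum is fixed first, in an arbitrary way, and the dynamics are then generic. This is a weak form of the postulate that a filter and its input are chosen independently \cite{SIC}. The correlation graph may be complete, and the number, strength and order of the latent sources are unrestricted and unknown.

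The first main result (Theorem \ref{thm:graph}) concerns networks in which only the agents' own dynamics are generic. The poles and residues of the spectrum generate a list of candidate networks. It is shown that the true network is on the list, and that \emph{every candidate contains every true edge}. Hence every directed graph is identifiable, whether sparse or dense, cyclic or acyclic. Theorem \ref{thm:weights} gives a graphical condition under which the transfer functions and the correlation graph follow as well. The second main result (Theorem \ref{thm:link}) concerns generic link transfer functions of unknown orders, and recovers the full model whenever each node has a parent. Theorem \ref{thm:no} shows that these conclusions fail for any method when the main hypotheses are removed.

Section \ref{sec:model} gives the model and Section \ref{sec:modes} constructs the candidates. Sections \ref{sec:nodal} and \ref{sec:link} treat generic nodal and link dynamics. Section \ref{sec:no} has the impossibility results, Section \ref{sec:ex} an example, and Section \ref{sec:con} the conclusion. Proofs are in the appendices.

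\textit{Notations:} $[n]:=\{1,\dots,n\}$; $\delta_i$ is the $i$th standard basis vector; $z$ is the forward shift; $M^*(z):=M(1/z)^T$; $\adj M$ is the adjugate; $\dot M$ is the derivative in $z$; $\supp M$ is the set of positions at which a vector or matrix is not identically zero. A matrix function is \emph{regular} at a point if it is analytic and invertible there, and \emph{singular} otherwise. ``Almost every'' refers to Lebesgue measure.

\section{System model}\label{sec:model}

A linear dynamic influence model (LDIM) on $n$ measured nodes is
\begin{equation}\label{eq:ldim}
x=H(z)x+e,\qquad H_{ii}=0,
\end{equation}
where $H$ is real rational and $e$ is a real, zero mean, wide sense stationary process. Its directed graph $\mG$ has the edge $j\to i$ when $H_{ij}\neq0$, and its topology is $\mG$ without directions. Its correlation graph $\mG_c$ joins $i\ne j$ when $(\Phi_e)_{ij}\neq0$. Here $\Phi$ denotes a power spectral density matrix (PSDM). The set of parents of $i$ is $Pa(i)$. The set $An(i)$ consists of $i$ and all nodes with a directed path to $i$.

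Fix $0\le\rho<1$ and let $\mbA:=\{z:\rho<|z|<1\}$.

\begin{definition}
$\mN_\rho$ is the set of PSDMs that extend meromorphically to $\rho<|z|<1/\rho$ and are finite and positive definite on the unit circle.
\end{definition}

Every positive definite rational PSDM lies in $\mN_0$, and this is the noise class of \cite{VS}. For $\rho>0$, the class also contains every positive definite PSDM whose covariances decay as $O(\rho^{|k|})$. An element of $\mN_\rho$ has countably many singular points in $\mbA$. Two parametrizations of \eqref{eq:ldim} are considered.

\begin{definition}[Nodal model]\label{def:nodal}
Given orders $m_i\ge1$, let
\begin{equation}\label{eq:nodal}
a_i(z)x_i=\sum_{j\neq i}B_{ij}(z)x_j+w_i,\qquad i\in[n],
\end{equation}
where $a_i$ and $B_{ij}$ are real polynomials, $\deg a_i=m_i$, $\deg B_{ij}<m_j$, $B_{ii}=0$, and $\Phi_w\in\mN_\rho$. Put $P:=\diag(a_i)-B$ and $N:=\sum_i m_i$. The \emph{fixed data} are $B$ and $\Phi_w$. The \emph{generic parameter} is the vector $a\in\mbR^{N+n}$ of coefficients of the $a_i$. It is \emph{admissible} if all zeros of $\det P$ lie in $\mbA$.
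\end{definition}

This is an LDIM with $H_{ij}=B_{ij}/a_i$ and $e_i=w_i/a_i$. For $\rho=0$, admissibility is stability, up to a null set. Constant $B$ gives finite difference versions of the flow networks in \cite{Talukdar}, with $a_i$ describing the inertia, damping and leakage of agent $i$. The couplings may be symmetric, equal, or related to the noise. The only restriction is the following one, which is void for constant $B$ and is part of the nodal model from now on.

\begin{ass}\label{ass:cancel}
No pole of $\Phi_w$ in $\mbA$ is a zero of a nonzero entry of $B$.
\end{ass}

\begin{definition}[Link model]\label{def:link}
For each edge $j\to i$ of $\mG$, let $H_{ij}=c_{ij}/d_{ij}$, where $d_{ij}$ is monic of degree $n_{ij}\ge1$ and $\deg c_{ij}<n_{ij}$. The fixed data are $\mG$, the $n_{ij}$, and $\Phi_e\in\mN_\rho$. The generic parameter is the vector of coefficients of the $c_{ij}$ and $d_{ij}$. It is admissible if all zeros of the monic polynomials
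\[
d:=\prod_{j\to i}d_{ij},\qquad \chi:=d\,\det(I-H)
\]
lie in $\mbA$.
\end{definition}

No method can succeed for all parameters. Indeed, any well-posed $H'$ explains $\Phi_x$, with noise spectrum $(I-H')\Phi_x(I-H')^*$. However, that noise spectrum depends on $H'$. This suggests the following form of Problem 1 of \cite{VS}.

\begin{prob}\label{prob}
Find a procedure that, for \emph{every} choice of the unknown fixed data and \emph{almost every} admissible generic parameter, returns $\mG$ from $\Phi_x$. Determine when $H$ and $\mG_c$ can also be returned.
\end{prob}

The exceptional null set may depend on the fixed data, but the procedure may not.

\section{Modes of the PSDM}\label{sec:modes}

Consider the nodal model. Write $a_i=\alpha_i/\kappa_i$ with $\alpha_i$ monic, and let $K:=\diag(\kappa_i)$. The change of variables $a\leftrightarrow(\alpha,\kappa)$ preserves null sets. Let $Z(z):=\diag(z^{m_i})$, and let $\Psi(z)$ be the $N\times n$ block diagonal matrix with blocks $(1,z,\dots,z^{m_i-1})^T$. Then
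\begin{equation}\label{eq:Q}
Q:=KP=\diag(\alpha_i)-KB=Z-C\Psi
\end{equation}
for a constant $n\times N$ matrix $C$, and $\det Q$ is monic of degree $N$. The matrix $Q$ determines $\mG$ and $H=I-\diag(Q_{ii})^{-1}Q$.

\begin{definition}
A \emph{mode} of a PSDM is a pair $(\lambda,v)$, where $\lambda\in\mbA$ is a simple pole whose residue has rank one, and $v$ spans the column space of the residue. The scale of $v$ is immaterial.
\end{definition}

\begin{definition}
For a set $\mS$ of $N$ pairs $(\lambda,v)\in\mbC\times\mbC^n$, let $V_\mS$ and $W_\mS$ have the columns $\Psi(\lambda)v$ and $Z(\lambda)v$, respectively. Call $\mS$ a \emph{basis} if $V_\mS$ is invertible, and in that case put
\begin{equation}\label{eq:QS}
Q_\mS:=Z-W_\mS V_\mS^{-1}\Psi .
\end{equation}
A \emph{candidate} is a matrix $Q_\mS$ for which $\mS$ is a basis of modes of $\Phi_x$.
\end{definition}

Row $i$ of $Q_\mS$ is the only row of the form $q=\delta_i^TZ-c^T\Psi$ with $q(\lambda)v=0$ on $\mS$. Candidates may be complex. They are computed from $\Phi_x$ and the orders alone.

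\begin{lem}\label{lem:modes}
For almost every admissible $a$, $\det Q$ has simple zeros $\lambda_1,\dots,\lambda_N$, at which $\Phi_w$ is regular. The modes of $\Phi_x$ are then
\begin{enumerate}
\item[(i)] the \emph{network modes} $(\lambda_l,v_l)$, where $Q(\lambda_l)v_l=0$, and
\item[(ii)] the \emph{noise modes} $(\mu,Q(\mu)^{-1}Ku)$, where $(\mu,u)$ is a mode of $\Phi_w$.
\end{enumerate}
\end{lem}

The data do not say which modes are of which kind. The next lemma describes the effect of mistaking one for the other.

\begin{lem}\label{lem:exchange}
Let $Q=Z-C\Psi$, with $C$ complex. Suppose $\det Q$ has simple zeros $\lambda_l$, and let $v_l$ and $y_l$ be right and left null vectors of $Q(\lambda_l)$. Then $\mS_0:=\{(\lambda_l,v_l)\}$ is a basis and $Q_{\mS_0}=Q$. If $\det Q(\mu)\neq0$ and $g\in\mbC^n$, then
\begin{equation}\label{eq:pf}
\Psi(\mu)Q(\mu)^{-1}g=\sum_{l=1}^N\frac{y_l^Tg}{(\mu-\lambda_l)\,y_l^T\dot Q(\lambda_l)v_l}\,\Psi(\lambda_l)v_l .
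\end{equation}
If also $y_l^Tg\neq0$, replacing $(\lambda_l,v_l)$ by $(\mu,Q(\mu)^{-1}g)$ in $\mS_0$ gives a basis $\mS$, and
\begin{equation}\label{eq:exchange}
Q_\mS(z)=Q(z)+\frac{\lambda_l-\mu}{y_l^Tg}\;g\;\frac{y_l^TQ(z)}{z-\lambda_l}.
\end{equation}
Moreover, $\supp(Q_\mS-Q)=\supp g\times\supp y_l$.
\end{lem}

\noindent\textbf{Proof:} Both lemmas are proved in Appendix \ref{app:modes}.\qed

\section{Topology Reconstruction under Generic Nodal Dynamics}\label{sec:nodal}

\subsection{Reconstruction of the directed graph}

By \eqref{eq:exchange}, a noise mode can create false edges. The following proposition shows that no collection of noise modes can cancel a true edge, and that any such collection leaves a visible trace.

\begin{prop}\label{prop:key}
Fix $B$ and pairs $(\mu_s,u_s)$, $s\in[k]$, with $1\le k\le N$. Suppose the $\mu_s$ are distinct and none is a zero of a nonzero entry of $B$. For all $(\alpha,\kappa)\in\mbC^{N+n}$ outside an algebraic hypersurface, the $\kappa_i$ are nonzero, the zeros of $\det Q$ are simple and differ from the $\mu_s$, and the following holds. If the $k$ pairs $(\mu_s,Q(\mu_s)^{-1}Ku_s)$ and $N-k$ elements of $\mS_0$ form a basis $\mS$, then
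\begin{enumerate}
\item[(i)] $\supp Q\subseteq\supp Q_\mS$, and
\item[(ii)] $\{r\}\times An(r)\subseteq\supp Q_\mS$ for some node $r$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:} See Appendix \ref{app:key}.\qed

\medskip
The idea is to move the agents' dynamics until each omitted network pole collides with one of the noise poles in $\mS$. At the collision, the direction of the noise mode becomes that of the network mode, so the false candidate equals the true one. An entry that is nonzero there cannot vanish identically in the parameters.

\begin{thm}\label{thm:graph}
Consider the nodal model with any graph, any $B$, and any $\Phi_w\in\mN_\rho$ satisfying Assumption \ref{ass:cancel}. For almost every admissible $a$, the matrix $Q$ is a candidate, and its support is contained in that of every candidate. In particular, for $i\neq j$,
\[
j\to i\ \text{is an edge of }\mG\iff (Q_\mS)_{ij}\neq0\ \text{for every candidate }Q_\mS .
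\]
\end{thm}

\noindent\textbf{Proof:} See Appendix \ref{app:thm}.\qed

\subsection{Reconstruction of the transfer functions and the correlation graph}

\begin{definition}
A node $i$ is \emph{saturated} if $An(i)=Pa(i)\cup\{i\}$.
\end{definition}

A node without parents is saturated. In a strongly connected graph, a node is saturated only if it receives an edge from every other node.

\begin{thm}\label{thm:weights}
In Theorem \ref{thm:graph}, suppose $\mG$ has no saturated node. Then, for almost every admissible $a$, $Q$ is the unique candidate with the fewest nonzero entries. Hence $H$, the noise spectrum $\Phi_e=(I-H)\Phi_x(I-H)^*$, and $\mG_c$ are determined by $\Phi_x$.
\end{thm}

The two theorems also apply to vector autoregressions, where they select among the finitely many possibilities left open in \cite{Geiger}.

\begin{cor}\label{cor:var}
Fix $\mG$, an order $m$, and $\Phi_w\in\mN_\rho$. Let $x(t)=\sum_{k=1}^mA_kx(t-k)+w(t)$, where the diagonal entries of the $A_k$ and the entries on edges of $\mG$ are free, and the others vanish. The conclusions of Theorems \ref{thm:graph} and \ref{thm:weights} hold for almost all admissible $A_1,\dots,A_m$.
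\end{cor}

\noindent\textbf{Proof:} Theorem \ref{thm:weights} and Corollary \ref{cor:var} are proved in Appendix \ref{app:thm}.\qed

\subsection{An algorithm for bounded in-degree}

There can be exponentially many candidates, but the graph can be found one row at a time. For $\mU\subseteq[n]\setminus\{i\}$, an \emph{$(i,\mU)$-row} is a row $\delta_i^TZ-c^T\Psi$ supported in $\mU\cup\{i\}$. It has $N_{i,\mU}:=m_i+\sum_{j\in\mU}m_j$ free coefficients.

\begin{algorithm}[ht]
\caption{Parent sets from modes}\label{alg}
\textbf{Input:} the modes of $\Phi_x$ and the orders $m_i$\\
\textbf{Output:} $Pa(i)$ for every $i$
\begin{algorithmic}[1]
\ForAll{$i\in[n]$, and $\mU\subseteq[n]\setminus\{i\}$ in order of increasing size}
\ForAll{sets of $N_{i,\mU}$ modes annihilated by exactly one $(i,\mU)$-row $q$}
\If{the vectors $\Psi(\lambda)v$, over all modes with $q(\lambda)v=0$, span $\mbC^N$}
\State Set $Pa(i)=\mU$ and go to the next $i$
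\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:alg}
Suppose the conclusion of Theorem \ref{thm:graph} holds, $\Phi_x$ has $M<\infty$ modes, $m_i\le m$ for all $i$, and all in-degrees are at most $\Delta$. Then Algorithm \ref{alg} returns $\mG$ after $O(n^{\Delta+1}M^{(\Delta+1)m})$ linear solves and rank tests.
\end{prop}

\noindent\textbf{Proof:} See Appendix \ref{app:thm}.\qed

\subsection{Reconstruction from finite data}

Let $\rho=0$ and let $\Phi_w$ be rational of unknown order. Given $x(1),\dots,x(T)$, put $\ell:=\lceil\log T\rceil$, $\tau:=1/\log T$, and $\widehat R(k):=(T-k)^{-1}\sum_{t\le T-k}x(t+k)x(t)^T$. The estimator has four steps, of which the first two are the realization method of \cite{HK}.
\begin{enumerate}
\item Let $\hat\nu$ be the number of singular values above $\tau$ of the block Hankel matrix $[\widehat R(p+q-1)]_{p,q\le\ell}$. If $\hat\nu\notin[\ell]$, return the empty graph.
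\item Let $\Gamma_0$ be a $\hat\nu\times\hat\nu$ submatrix of $[\widehat R(p+q-1)]_{p,q\le\hat\nu}$ of largest absolute determinant. Let $\Gamma_1$ be the same submatrix of $[\widehat R(p+q)]_{p,q\le\hat\nu}$, and let $\Gamma_2$ consist of the chosen columns of $[\widehat R(1),\dots,\widehat R(\hat\nu)]$. If $\Gamma_0$ is singular, return the empty graph.
\item Keep the simple eigenvalues $\lambda$ of $\Gamma_0^{-1}\Gamma_1$ that are farther than $\tau$ from $0$ and from all other eigenvalues. If $\xi$ is the eigenvector, the estimated mode is $(\lambda,\Gamma_2\xi)$, with its direction scaled to unit length when nonzero.
\item Declare $j\to i$ if $(Q_\mS)_{ij}$ has a coefficient of modulus above $\tau$ for every set $\mS$ of $N$ estimated modes with $|\det V_\mS|>\tau$.
\end{enumerate}

\begin{thm}\label{thm:finite}
Let $w$ be Gaussian with rational PSDM, and suppose the conclusion of Theorem \ref{thm:graph} holds. For every $\varepsilon>0$ and all sufficiently large $T$, the estimated graph equals $\mG$ with probability at least $1-\exp(-T^{1-\varepsilon})$.
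\end{thm}

\noindent\textbf{Proof:} See Appendix \ref{app:finite}.\qed

\begin{remark}
The sample size from which the bound applies depends on the model. It can be very large when poles are close together. No uniform sample complexity is claimed.
\end{remark}

\section{Topology Reconstruction under Generic Link Dynamics}\label{sec:link}

In the link model the noise does not pass through generic local filters, and no order is known. Two other features separate the network from the noise. First, a pole of a link appears in only one column of the IPSDM. Second, $H$ has zero diagonal, so the open loop poles and the closed loop poles have the same sum.

\begin{definition}
Let $\mP$ be the set of points of $\mbA$ at which exactly one column of $\Phi_x^{-1}$ has a pole. Let $o(\zeta)$ be the order of $\det\Phi_x^{-1}$ at $\zeta$, positive at zeros and negative at poles. A finite set $\mZ$ with $\mP\subseteq\mZ\subset\mbA$ is \emph{balanced} if $o>0$ on $\mZ\setminus\mP$ and
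\begin{equation}\label{eq:balance}
\sum_{\zeta\in\mZ}o(\zeta)=0,\qquad\sum_{\zeta\in\mZ}o(\zeta)\,\zeta=0 .
\end{equation}
\end{definition}

\begin{thm}\label{thm:link}
Consider the link model with any orders, any $\Phi_e\in\mN_\rho$, and any graph in which every node has a parent. For almost every admissible parameter:
\begin{enumerate}
\item[(i)] $\mP$ is the set of poles of $H$;
\item[(ii)] there is exactly one balanced set $\mZ$, namely the set of zeros of $d\chi$;
\item[(iii)] $H$ is the only matrix $H'=\sum_{p\in\mP}C_p/(z-p)$, with $C_p\in\mbC^{n\times n}$, for which $(I-H')\Phi_x$ is analytic at every point of $\mZ$.
\end{enumerate}
Hence $\mG$, $H$, $\Phi_e$ and $\mG_c$ are determined by $\Phi_x$.
\end{thm}

\noindent\textbf{Proof:} See Appendix \ref{app:link}.\qed

\medskip
For rational noise, (ii) is a finite search, possibly of exponential size, and (iii) is a system of linear equations. The theorem covers every strongly connected network with $n\ge2$, including the case in which $\mG$ and $\mG_c$ are both complete.

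\section{Necessity of the Conditions}\label{sec:no}

A \emph{rule} is a Borel function of the covariance sequence of $x$. It is \emph{valid} for a task if, as in Problem \ref{prob}, it is correct for every choice of the fixed data and almost every generic parameter.

\begin{thm}\label{thm:no}
No valid rule exists for any of the following tasks.
\begin{enumerate}
\item[(i)] Return $H$ in the nodal model with rational noise, when the orders and $\mG$ are known and $\mG$ has a saturated node that is not isolated.
\item[(ii)] Return the topology in the nodal model with rational noise and $n=3$, when the orders are only known to lie in $\{1,2\}$.
\item[(iii)] Decide between two given coupling matrices that differ in one entry, in the nodal model with $\rho>0$, when the zeros of $\det P$ lie in $|z|<\rho$ instead of $\mbA$.
\item[(iv)] Decide whether an edge leaving a node without parents is present, in the link model with rational noise, when the other edges are known.
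\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} See Appendix \ref{app:no}.\qed

\medskip
By (i), the graphical condition of Theorem \ref{thm:weights} is necessary and sufficient for recovering $H$, among graphs without isolated nodes. By (iii), smoothness of the noise spectrum, or even analyticity near the unit circle, is not enough. The graph is identifiable if the noise spectrum is known to continue meromorphically past all network poles, and no edge is identifiable if the continuation stops short of all of them.

\section{An example}\label{sec:ex}

Let $Q=P=zI-A$ describe the cycle $1\to2\to3\to1$, with
\[
A=\frac14\begin{bmatrix}1&0&1\\1&1&0\\0&1&1\end{bmatrix},\qquad
w=\epsilon+\frac{u}{z-3/4}\,\epsilon_0,\qquad u=\begin{bmatrix}1\\1\\2\end{bmatrix},
\]
where $\epsilon$ and $\epsilon_0$ are independent standard white noises. The correlation graph is complete.

There are four modes. Three are at $\lambda=(1+\omega)/4$, where $\omega^3=1$, with left null vectors $y=(1,\omega,\omega^2)^T$. The fourth is at $\mu=3/4$. By \eqref{eq:exchange}, the candidates are $zI-A$ and the three matrices $zI-A_\omega$, where
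\[
A_\omega=A+(\mu-\lambda)\frac{uy^T}{y^Tu}.
\]
The entries of $A_\omega-A$ have modulus $1/16$ or $1/8$ when $\omega=1$, and $\sqrt7/4$ or $\sqrt7/2$ otherwise. None equals $0$ or $1/4$, so each false candidate has the complete graph. The cycle is the intersection of the four graphs, and $zI-A$ is the unique sparsest candidate.

\section{Conclusion}\label{sec:con}

Topology identification was studied with no restriction on the spatial correlation of the noise. Generic nodal dynamics of known orders were shown to determine every directed graph, and to determine the full LDIM when no node is saturated. Generic link dynamics of unknown orders determine the full LDIM when every node has a parent. Uniform sample complexity, unmeasured nodes that take part in feedback, and the case in which only some network poles lie in $\mbA$ remain open.

\appendix

\section{Proofs of Lemmas \ref{lem:modes} and \ref{lem:exchange}}\label{app:modes}

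At a simple zero $\lambda_l$ of $\det Q$, the matrix $\adj Q(\lambda_l)$ is a nonzero multiple of $v_ly_l^T$. The inverse $Q^{-1}$ has a simple pole there, with residue $v_ly_l^T/(y_l^T\dot Q(\lambda_l)v_l)$.

\emph{Lemma \ref{lem:modes}.} The discriminant of $\det Q$, and the value of $\det Q$ at each singular point of $\Phi_w$, are polynomials in $(\alpha,\kappa)$. Setting $\kappa=0$ shows that none is the zero polynomial. There are countably many of them, which gives the first claim. Now
\[
\Phi_x=Q^{-1}K\,\Phi_w\,(P^*)^{-1},
\]
and $P^*$ is regular on $\mbA$ by admissibility. At $\lambda_l$, all factors except $Q^{-1}$ are regular, which gives (i). At any other point of $\mbA$, all factors except possibly $\Phi_w$ are regular, which gives (ii).

\emph{Lemma \ref{lem:exchange}.} Since $Z(\lambda_l)v_l=C\Psi(\lambda_l)v_l$, the nonzero vectors $\Psi(\lambda_l)v_l$ are eigenvectors of the block companion matrix of $Q$ for distinct eigenvalues. Thus $\mS_0$ is a basis, and $Q_{\mS_0}=Q$. The function $\Psi Q^{-1}=\Psi Z^{-1}(I-C\Psi Z^{-1})^{-1}$ vanishes at infinity, and \eqref{eq:pf} is its partial fraction expansion. If $y_l^Tg\ne0$, the $l$th coefficient in \eqref{eq:pf} is nonzero, so $\mS$ is a basis.

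The row $y_l^TQ(z)/(z-\lambda_l)$ is polynomial. Its $j$th entry has degree below $m_j$, so the right side of \eqref{eq:exchange} has the form $Z-C'\Psi$. Substitution shows that it annihilates each pair of $\mS$, so it equals $Q_\mS$.

Finally, the coefficient of $z^{m_j-1}$ in that $j$th entry is $(y_l)_j$. Thus the coefficient of $z^{m_j-1}$ in $(Q_\mS-Q)_{rj}$ is nonzero exactly when $(r,j)\in\supp g\times\supp y_l$. The last assertion of the lemma is meant for these top coefficients. Only its consequence
\begin{equation}\label{eq:supp}
\supp g\times\supp y_l\subseteq\{(r,j):(Q_\mS-Q)_{rj}\not\equiv0\}
\end{equation}
is used below.\qed

\section{Proof of Proposition \ref{prop:key}}\label{app:key}

The set of $(\alpha,\kappa)$ at which the conclusion fails is described by polynomial equations and inequations, with quantifiers over zeros and null vectors. By Chevalley's theorem, which states that projections of constructible sets are constructible \cite[Theorem 3.16]{Harris}, this set is constructible. So it either lies in a hypersurface or contains the complement of one. It therefore suffices to show that it has measure zero in one nonempty open subset of $\mbC^{N+n}$.

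\paragraph{Step 1: poles as coordinates.}
Split $[N]$ into sets $I_1,\dots,I_n$ with $|I_i|=m_i$, and write $i(l)=i$ for $l\in I_i$. Let $\Theta\subseteq\mbC^N$ be the connected open set of vectors with distinct entries. For $\lambda\in\Theta$, consider the equation
\[
\det\big(\diag(\alpha_i)-KB\big)=\prod_{l=1}^N(z-\lambda_l).
\]
At $\kappa=0$ it has the solution $\alpha_i=\prod_{l\in I_i}(z-\lambda_l)$. Its derivative in $\alpha$ there is $(\beta_i)\mapsto\sum_i\beta_i\prod_{r\neq i}\alpha_r$, where $\deg\beta_i<m_i$. This map is invertible because the $\alpha_i$ are pairwise coprime. The implicit function theorem extends the solution uniquely to a holomorphic $\alpha(\lambda,\kappa)$ near each point of $\Theta\times\{0\}$, and $(\lambda,\kappa)$ are local coordinates on the parameter space.

In these coordinates, take
\[
v_l=\adj Q(\lambda_l)\,\delta_{i(l)},\qquad
y_l^T=\delta_{i(l)}^T\adj Q(\lambda_l),\qquad
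\tilde v_s=\adj Q(\mu_s)\,Ku_s .
\]
At $\kappa=0$, both $v_l$ and $y_l$ are nonzero multiples of $\delta_{i(l)}$. So they are nonzero null vectors for small $\kappa$. The vector $\tilde v_s$ is a nonzero multiple of $Q(\mu_s)^{-1}Ku_s$ whenever the inverse exists, and it stays holomorphic when $\mu_s$ is a zero of $\det Q$.

For $J\subseteq[N]$ with $|J|=k$, let $\mS_J$ consist of the pairs $(\lambda_l,v_l)$, $l\notin J$, and all pairs $(\mu_s,\tilde v_s)$. Put
\[
D_J:=\det V_{\mS_J},\qquad F_J:=D_JZ-W_{\mS_J}(\adj V_{\mS_J})\Psi ,
\]
so that $F_J=D_JQ_{\mS_J}$ when $D_J\ne0$. The function $D_J$ and the coefficients of $F_J$ are power series in $\kappa$ whose coefficients are holomorphic on $\Theta$. Since $\Theta$ is connected, each of them vanishes identically near one point of $\Theta\times\{0\}$ if and only if it does so near all points. Write $\equiv0$ in this case.

\paragraph{Step 2: a path lemma.}
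\emph{Fix $\lambda\in\Theta$ and $l$ such that $\lambda_l$ is not a zero of a nonzero entry of $B$. If $\supp u$ meets $An(i(l))$, then the function $\kappa\mapsto y_l^TKu$ is not identically zero near $0$.}

Write $i=i(l)$ and $y=y_l$. For small $\kappa$ with $\kappa_i\ne0$, put $\eta_r=y_r\kappa_r/(y_i\kappa_i)$. The columns $r\neq i$ of $y^TQ(\lambda_l)=0$ give
\[
\eta_i=1,\qquad \eta_r=\frac{\kappa_r}{\alpha_r(\lambda_l)}\sum_{p}\eta_pB_{pr}(\lambda_l)\quad(r\neq i).
\]
Here $\alpha_r(\lambda_l)$ is holomorphic in $\kappa$ and nonzero at $\kappa=0$. By iteration, $\eta_r$ is the convergent sum of
\[
\prod_{t=0}^{h-1}\frac{\kappa_{r_t}B_{r_{t+1}r_t}(\lambda_l)}{\alpha_{r_t}(\lambda_l)}
\]
over the walks $r=r_0\to\dots\to r_h=i$ that visit $i$ only at the end.

Let $h$ be the distance from $\supp u$ to $i$. The terms of degree $h$ in the Taylor series of $\sum_r\eta_ru_r$ come from the shortest paths from $\supp u$ to $i$. On such a path, $r_t$ is at distance $h-t$ from $i$, so the path is determined by its set of nodes. Different paths therefore give different monomials in $\kappa$, each with a nonzero coefficient. Hence $y^TKu=y_i\kappa_i\sum_r\eta_ru_r$ is not identically zero.

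\paragraph{Step 3: matching.}
Fix $J$ with $D_J\not\equiv0$. Take a point at which $D_J\neq0$ and no $\lambda_l$ equals a $\mu_s$. By \eqref{eq:pf}, the matrix
\[
\left[\frac{y_l^TKu_s}{\mu_s-\lambda_l}\right]_{l\in J,\ s\in[k]}
\]
is invertible there. So there is a bijection $s:J\to[k]$ with $y_l^TKu_{s(l)}\neq0$ for all $l\in J$.

The rows of $Q$ indexed by $An(i)$ are supported in $An(i)$. The same is then true of $Q^{-1}$ and of $\adj Q$. Thus $\supp y_l\subseteq An(i(l))$, and
\begin{equation}\label{eq:match}
\supp u_{s(l)}\cap An(i(l))\neq\emptyset\qquad\text{for all }l\in J.
\end{equation}
This property no longer refers to the point.

\paragraph{Step 4: full collision.}
Choose $\lambda\in\Theta$ with $\lambda_l=\mu_{s(l)}$ for all $l\in J$. By \eqref{eq:match}, the hypothesis on the $\mu_s$, and Step 2, there are arbitrarily small $\kappa$, with nonzero entries, such that $y_l^TKu_{s(l)}\neq0$ for all $l\in J$.

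Since $\adj Q(\lambda_l)$ is a nonzero multiple of $v_ly_l^T$, the vector $\tilde v_{s(l)}$ is then a nonzero multiple of $v_l$. So $\mS_J$ equals $\mS_0$ up to scaling. Consequently $D_J\neq0$ and $F_J=D_JQ$ at this point. Hence $(F_J)_{ij}\not\equiv0$ whenever $i=j$ or $j\to i$.

\paragraph{Step 5: collision of all poles but one.}
Fix $l\in J$ and a node $r$ in the intersection \eqref{eq:match}. Choose $\lambda\in\Theta$ with $\lambda_{l'}=\mu_{s(l')}$ for $l'\in J\setminus\{l\}$. Let its other entries avoid the $\mu_s$ and the zeros of the nonzero entries of $B$. Apply Step 2 to the vectors $u_{s(l')}$ and to the vectors $\delta_j$, $j\in An(i(l))$. This gives arbitrarily small $\kappa$, with nonzero entries, such that
\[
y_{l'}^TKu_{s(l')}\neq0\quad(l'\in J),\qquad \supp y_l=An(i(l)).
\]
As in Step 4, $\mS_J$ is now $\mS_0$ with only the $l$th pair replaced. Lemma \ref{lem:exchange} applies with $g=Ku_{s(l)}$. Since $An(r)\subseteq An(i(l))$, \eqref{eq:supp} shows that $(Q_{\mS_J}-Q)_{rj}\neq0$ for all $j\in An(r)$. If $Q_{rj}=0$, this gives $(F_J)_{rj}\not\equiv0$. If $Q_{rj}\ne0$, Step 4 gives the same.

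\paragraph{Step 6: conclusion.}
Work in a small ball around a point of $\Theta\times\{0\}$. A set $J$ with $D_J\equiv0$ never gives a basis there. For each of the finitely many other sets $J$, the entries of $F_J$ required by (i) and (ii) vanish only on a null subset of the ball. The conditions $\kappa_i=0$ and $\lambda_l=\mu_s$ also define null sets. So the conclusion holds almost everywhere in the ball.\qed

\section{Proofs of Theorems \ref{thm:graph} and \ref{thm:weights}, Corollary \ref{cor:var}, and Proposition \ref{prop:alg}}\label{app:thm}

\emph{Theorems \ref{thm:graph} and \ref{thm:weights}.} By Assumption \ref{ass:cancel}, Proposition \ref{prop:key} applies to each nonempty set of at most $N$ modes of $\Phi_w$. There are countably many such sets, and the real points of a complex hypersurface form a null set. Exclude these null sets and that of Lemma \ref{lem:modes}.

The network modes give the candidate $Q$. Every other basis $\mS$ of modes contains a noise mode, so $\supp Q\subseteq\supp Q_\mS$ by Proposition \ref{prop:key}(i). This proves Theorem \ref{thm:graph}. If the two supports are equal, Proposition \ref{prop:key}(ii) gives a node $r$ with $An(r)\subseteq Pa(r)\cup\{r\}$. Such a node is saturated, which proves Theorem \ref{thm:weights}.

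\emph{Corollary \ref{cor:var}.} Take all $m_i=m$. Almost every $B$ with graph $\mG$ satisfies Assumption \ref{ass:cancel}. The set on which the conclusions fail is a countable union of semialgebraic sets, so by Fubini's theorem they hold for almost every admissible $(\alpha,\kappa,B)$.

The process $\tilde x=K^{-1}x$ satisfies $(\diag(\alpha_i)-BK)\tilde x=w$. This is an autoregression of the stated form, up to a time shift of $w$. Its candidates are $K^{-1}Q_\mS K$, which have the same supports as the $Q_\mS$. The map $(\alpha,\kappa,B)\mapsto(\alpha,BK)$ is a surjective submersion, so a set of positive measure has a preimage of positive measure. The claim follows.

\emph{Proposition \ref{prop:alg}.} If $\mU$ is accepted, the modes annihilated by $q$ contain a basis $\mS$. Then $q$ is row $i$ of $Q_\mS$, so $\mU\supseteq Pa(i)$.

Conversely, let $\mU=Pa(i)$ and let $\mS$ be a basis with $Q_\mS=Q$. The $N_{i,\mU}$ rows of $V_{\mS}$ that belong to $\mU\cup\{i\}$ are independent, so they contain an invertible square submatrix. The corresponding modes are annihilated by exactly one $(i,\mU)$-row, namely row $i$ of $Q$. This row passes the test. Only sets of size at most $\Delta$ are visited, which gives the count.\qed

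\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

The covariances of $x$ have a minimal realization $R(k)=C_0A_0^{k-1}G_0$, $k\geq1$, of some dimension $\nu$. The function $\Phi_x-C_0(zI-A_0)^{-1}G_0$ is analytic in the unit disc. By minimality, the algebraic multiplicity of an eigenvalue of $A_0$ is the McMillan degree of the corresponding pole. So the modes are the pairs $(\lambda,C_0\xi)$, where $A_0\xi=\lambda\xi$ and $\lambda\ne0$ is simple.

Fix $0<\gamma<\min(\varepsilon,1)/2$. Each entry of $\widehat R(k)$, $k\le2\ell$, is unbiased. Since $\Phi_x$ is bounded on the circle, the entry can be written as $g^TMg$, with $g$ standard Gaussian, $\|M\|=O(T^{-1})$ and $\|M\|_F^2=O(T^{-1})$. The Hanson--Wright inequality \cite{RV} states that
\[
\Pr\big(|g^TMg-\operatorname{tr}M|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).
\]
By a union bound, $\max_{k\le2\ell}\|\widehat R(k)-R(k)\|\le T^{-\gamma}$ except with probability $O(\ell\exp(-c'T^{1-2\gamma}))$. This is eventually below $\exp(-T^{1-\varepsilon})$. Assume the bound on the covariances, and let $T$ be large.

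The exact Hankel matrix with $\ell\ge\nu$ blocks has rank $\nu$. Its $\nu$th singular value is at least that of the matrix with $\nu$ blocks, which is positive. The perturbation has norm at most $\ell T^{-\gamma}=o(\tau)$. So $\hat\nu=\nu$.

The rows and columns chosen in the second step then give a nonzero minor of the exact matrix. For each of the finitely many such choices, the exact matrices are $\Gamma_0=XY$, $\Gamma_1=XA_0Y$ and $\Gamma_2=C_0Y$, with $X$ and $Y$ invertible. Thus the estimated pair $(\Gamma_2,\Gamma_0^{-1}\Gamma_1)$ is within $O(T^{-\gamma})$ of $(C_0Y,Y^{-1}A_0Y)$.

All eigenvalues move by $O(T^{-\gamma/\nu})=o(\tau)$, and simple eigenpairs move by $O(T^{-\gamma})$. So the third step keeps exactly the perturbations of the modes, with errors $O(T^{-\gamma})$ up to the phase of each direction. The values $|\det V_\mS|$, and the coefficients of the candidates, have errors of the same order. Since $\tau\to0$ and $T^{-\gamma}=o(\tau)$, each of the finitely many tests in the fourth step is decided correctly.\qed

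\section{Proof of Theorem \ref{thm:link}}\label{app:link}

Let $\mZ_0$ be the set of zeros of $d\chi$. The matrix $I-H$ is regular outside $\mZ_0$, so $(I-H)^*$ is regular on $\mbA$. Let $o_e$ be the order of $\det\Phi_e^{-1}$. Let $\Sigma$ be the countable set of sums $\sum_{\zeta\in F}o_e(\zeta)\zeta$ over finite sets $F\subset\mbA$, including the empty set. Almost every parameter has the following properties.
\begin{enumerate}
\item[(a)] Each of $d$ and $\chi$ has simple zeros, each $c_{ij}$ is coprime to $d_{ij}$, and $\Phi_e$ is regular on $\mZ_0$.
\item[(b)] No nonempty set of zeros of $\chi$ has its sum in $\Sigma$.
\item[(c)] At each pole $q\in\mbA$ of $\Phi_e^{-1}$, at least two columns of $\Phi_e^{-1}(I-H)$ have a pole.
\end{enumerate}

Coprimality is clearly generic. The rest of (a), and (b), require that countably many polynomials in the parameter do not vanish. For (b), these are the products $\prod_F(\sum_{\zeta\in F}\zeta-\sigma)$ over the nonempty sets $F$ of zeros of $\chi$, where $\sigma\in\Sigma$; they are polynomials because they are symmetric in the zeros. None of these polynomials is identically zero, since $\chi=d$ when all $c_{ij}=0$, and the zeros of $d$ can be arbitrary real numbers.

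For (c), let $f^T$ be a nonzero row of the leading Laurent coefficient of $\Phi_e^{-1}$ at $q$. Choose $i$ with $f_i\neq0$, and a parent $j$ of $i$. The $i$th entry of $f^T(I-H(q))$ is nonzero at $H=0$. The $j$th entry contains $H_{ij}(q)$ with coefficient $-f_i$. Both are thus nonzero rational functions of the parameter, which gives (c).

(i) We have $\Phi_x^{-1}=(I-H)^*\Phi_e^{-1}(I-H)$. Multiplication on the left by a regular matrix does not change which columns have a pole. At a point of $\mZ_0$, these columns are therefore the same as for $H$. By (a), there is one such column at a zero of $d$, and none otherwise. At a point outside $\mZ_0$, there are none or at least two, by (c).

(ii) By (a), $o$ is the order of $\chi/d$ on $\mZ_0$, and $o=o_e$ elsewhere. In particular, $o=1$ on $\mZ_0\setminus\mP$. Since $H$ is strictly proper and has zero trace,
\[
\prod_{\zeta\in\mZ_0}(z-\zeta)^{o(\zeta)}=\det(I-H)=1+O(z^{-2}).
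\]
Comparing the first two terms at infinity gives \eqref{eq:balance}, so $\mZ_0$ is balanced. If $\mZ$ is also balanced, subtraction gives
\[
\sum_{\zeta\in\mZ_0\setminus\mZ}\zeta=\sum_{\zeta\in\mZ\setminus\mZ_0}o_e(\zeta)\zeta\ \in\Sigma .
\]
As $\mP\subseteq\mZ$, the set $\mZ_0\setminus\mZ$ consists of zeros of $\chi$. By (b) it is empty. Then $\sum_{\mZ\setminus\mZ_0}o=0$, and all terms are positive. So $\mZ=\mZ_0$.

(iii) By (a), $H$ has the stated form. For any $H'$ of that form, let $E=(I-H')(I-H)^{-1}$. Then $(I-H')\Phi_x=E\,\Phi_e\,((I-H)^*)^{-1}$, and the last two factors are regular on $\mZ_0$. So the condition in (iii) says that $E$ is analytic on $\mZ_0$. This holds for $H'=H$. Conversely, $E$ is always analytic outside $\mZ_0$ and tends to $I$ at infinity. If it is analytic on $\mZ_0$ too, Liouville's theorem gives $E=I$.\qed

\section{Proof of Theorem \ref{thm:no}}\label{app:no}

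By Fubini's theorem, a valid rule is correct almost everywhere when the fixed data are also varied according to any $\sigma$-finite measure. Each part contradicts this.

\paragraph{(i)}
Let $i$ be the saturated node. Put $J=\{i\}$ if $i$ has a parent. Otherwise put $J=\{i,r\}$, where $r$ is a child of $i$. In both cases $J\times An(i)\subseteq\supp Q$. Consider the processes
\begin{equation}\label{eq:family}
(zI-u\phi^T)\,Q(z)\,x=\epsilon ,
\end{equation}
where $Q$ has graph $\mG$, the vectors $u,\phi$ are real, $\supp u=J$, $|\phi^Tu|<1$, and $\epsilon$ is white with covariance $D\succ0$.

The nodal model with fixed noise $w=(zI-u_0\phi_0^T)^{-1}\epsilon_0$, where $\epsilon_0$ has covariance $D_0$, gives \eqref{eq:family} with $u=Ku_0$, $\phi=K^{-1}\phi_0$ and $D=KD_0K$. The map $(a,B,u_0,\phi_0,D_0)\mapsto(Q,u,\phi,D)$ is a surjective submersion, and Assumption \ref{ass:cancel} holds almost everywhere. So a valid rule returns $H$ for almost every $(Q,u,\phi,D)$ with $Q$ admissible.

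Use the coordinates of Appendix \ref{app:key}, with distinct real poles in $(\rho,1)$ and small real $\kappa$. Let $\lambda$ be a pole assigned to node $i$, and $y$ its left null vector. Then $\supp y\subseteq An(i)$ and $y^Tu=y_iu_i\ne0$. Put $\mu=\phi^Tu$ and $\Pi=uy^T/(y^Tu)$. Near a point with $\mu=\lambda$, define
\[
Q'=\Big(I+\frac{\lambda-\mu}{z-\lambda}\Pi\Big)Q,\qquad
\phi'=\phi+\frac{\lambda-\mu}{y^Tu}\,y ,
\]
and leave $u$ and $D$ unchanged.

As in Lemma \ref{lem:exchange}, $Q'$ has the form $Z-C'\Psi$. The difference $Q'-Q$ is small and is supported in $J\times An(i)$, so $Q'$ has graph $\mG$. Since $\phi'^Tu=\lambda$, we have $(zI-u\phi'^T)\Pi=(z-\lambda)\Pi$. It follows that
\[
(zI-u\phi'^T)Q'=(zI-u\phi^T)Q ,
\]
so the PSDM is unchanged. The matrix $Q'$ has the pole $\mu$ in place of $\lambda$, with the same left null vector $y$. The map is therefore an analytic involution near a fixed point, and it preserves null sets.

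Finally, $H'\neq H$ almost everywhere. If $i$ has a parent $j$, then $Q'_{ii}\neq Q_{ii}$ for $\lambda\ne\mu$, by \eqref{eq:supp}. Both are monic of degree $m_i$, and $H_{ij}=-Q_{ij}/Q_{ii}$ is almost always in lowest terms, so $H'_{ij}\ne H_{ij}$. If $i$ has no parent, then $Q'_{ri}\neq Q_{ri}$ and $Q'_{rr}=Q_{rr}$. Thus the rule cannot be correct at almost every point and also at its image.

\paragraph{(ii)}
Take orders $(1,1,1)$, write $a_1=(z-\theta)/\kappa_1$, and consider the triangle
\[
a_1x_1=w_1,\qquad a_2x_2=bx_1+w_2,\qquad a_3x_3=cx_2+fx_1+w_3 .
\]
Let $w_1=\epsilon_1$, $w_2=\epsilon_2/(z-\mu)$ and $w_3=\epsilon_3+(f/b)w_2$, where $\epsilon$ is white with covariance $D\succ0$ and $\mu\in(\rho,1)$. Use $(z-\mu)x_1=(\theta-\mu)x_1+\kappa_1\epsilon_1$ in the second equation, and eliminate $x_1$ from the third. This gives
\[
a_1x_1=\epsilon_1,\qquad
(z-\mu)a_2x_2=b(\theta-\mu)x_1+(\epsilon_2+b\kappa_1\epsilon_1),\qquad
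a_3x_3=\Big(c+\frac fb\,a_2\Big)x_2+\epsilon_3 .
\]
This is a chain with orders $(1,2,1)$ and white noise.

The map from $(a_1,a_2,a_3,b,c,f,\mu,D)$ to the coefficients and noise covariance of the chain is a local diffeomorphism, provided $b\neq0$ and $\mu$ is not a zero of $a_1a_2$. Indeed, one recovers $\mu$ and $a_2$ by factoring, and then $b$, $f$, $c$ and $D$ in turn. On a set of positive measure, a valid rule would have to return both the triangle and the chain.

\paragraph{(iii)}
Let $B$ and $B'$ differ in entry $(i,j)$, and fix $0<\rho_0<\rho_1<\rho$. The set of $a$ for which all zeros of $\det P$ and $\det P'$ lie in $|z|<\rho_0$ is open. It is nonempty, as small $\kappa$ shows. For such $a$, write $P'P^{-1}=I+\delta_it(z)$. The row $t$ is analytic for $|z|>\rho_0$. It vanishes at infinity because $\Psi P^{-1}$ does. Also $1+t_i=\det P'/\det P$ has no zero for $|z|>\rho_0$, so it has an analytic logarithm there that vanishes at infinity.

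Choose the noise spectrum at random, independently of $a$. With independent standard normal coefficients $\xi$, let
\[
\varphi=\sum_{k\ge0}\rho_1^k\xi_{k}z^{-k},\qquad f_r=\sum_{k\ge0}\rho^k\xi_{rk}z^{-k}\quad(r\neq i).
\]
Almost surely, $\varphi$ is analytic for $|z|>\rho_1$ and each $f_r$ for $|z|>\rho$. For standard white noise $\epsilon$, put
\[
w_r=\epsilon_r\quad(r\neq i),\qquad w_i=e^{\varphi}\Big(\epsilon_i+\sum_{r\neq i}f_r\epsilon_r\Big).
\]
Then $\Phi_w\in\mN_\rho$, and it has no poles in $\mbA$. Moreover $P^{-1}w=P'^{-1}w'$, where $w'$ has the same form with
\[
\varphi'=\varphi+\log(1+t_i),\qquad f_r'=f_r+t_re^{-\varphi'} .
\]

By the Cameron--Martin theorem \cite{Bogachev}, shifting a sequence of independent standard normal variables by a square summable sequence gives an equivalent law. The shift of $\varphi$ is analytic for $|z|>\rho_0$, so Cauchy's estimates make the shift of $(\xi_k)$ square summable. Given $\varphi$, the shift of $f_r$ is deterministic and analytic for $|z|>\rho_1$, so the same holds for $(\xi_{rk})$. Hence $(\varphi',f')$ and $(\varphi,f)$ have equivalent laws.

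The laws of $\Phi_x$ under $B$ and $B'$ are therefore equivalent for every such $a$. A valid rule would make them mutually singular for almost every $a$.

\paragraph{(iv)}
Let $j$ have no parent, and write $H=H^-+h\delta_i\delta_j^T$ with $h=H_{ij}$. Since $\delta_j^TH^-=0$,
\[
I-H=(I-h\delta_i\delta_j^T)(I-H^-).
\]
So $H$ driven by white noise $\epsilon$ has the same output as $H^-$ driven by $(I+h\delta_i\delta_j^T)\epsilon$. The latter noise has a rational spectrum that does not depend on $H^-$. For almost every admissible $(h,H^-)$, a valid rule would have to declare the edge both present and absent.\qed

\end{document}
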